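\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Fictitious Play for Network Security with Many Nodes:\\ A Zero-Sum Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonzero-sum security games in which an Attacker repeatedly strikes one of $n$ nodes and a Defender covers $m$ of them. With two nodes, fictitious play finds the equilibrium. We determine exactly when it does so in two classes of larger games: all games whose equilibrium coverage has room for two more or two fewer resources, and single-resource games with equal rewards. If at least three nodes are attacked in equilibrium, every path of continuous-time fictitious play converges if and only if the players' stakes at these nodes are proportional, which makes the game on these nodes equivalent to a zero-sum game. In every other case we construct a cycle, which both time-varying and time-invariant frequency updates can follow with response errors of the order of one step. We also exhibit an open set of three-node games in which stochastic fictitious play fails with positive probability, and show that convergence is restored if the Attacker uses conditional frequencies.
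\end{abstract}

\section{Introduction}

When an Attacker and a Defender meet repeatedly without knowing each other's payoffs, a Nash equilibrium is a credible prediction only if they can learn it. The usual model of such learning is fictitious play (FP), in which each player responds optimally to a running estimate of the opponent's strategy. Nguyen, Alpcan, and Ba\c{s}ar \cite{nab} studied this process for a security game with two actions per player, such as a network of two nodes. They replaced the step size $1/k$ by a constant, found the threshold for local stability, and left open global stability and games with more actions.

The standard extension to $n$ nodes is the security game of \cite{kiek}, and there is good reason to expect FP to work in it. Korzhyk et al.\ \cite{korzhyk} showed that these games, although not strategically zero-sum, have the static structure of zero-sum games: equilibria are interchangeable, and the Defender's equilibrium strategies are her minimax strategies.

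We show that this expectation is wrong. Call the amount that a player gains or loses when an attack on a node is intercepted her \emph{stake} at that node. Theorem~\ref{thm:main} says that, in two broad classes of games, FP converges along every path exactly when only two nodes are attacked in equilibrium or the stakes at the attacked nodes are proportional. Within these classes there is no exceptional set of payoffs. The first class contains every nondegenerate game once its nodes and resources are replicated often enough; for the example of \cite{nab}, four copies suffice. The cycles of Theorem~\ref{thm:main} make use of ties. Theorem~\ref{thm:stable} shows that failure also occurs without them: among three identical nodes, an arbitrarily small increase of the Attacker's penalty at one node creates a stable cycle.

Convergence of FP is known for zero-sum games \cite{robinson}, games with identical interests \cite{ms}, and nondegenerate $2\times n$ games \cite{berger}; see \cite{hs} for stochastic FP. The first cycle is due to Shapley \cite{shapley}. Closest to our question is Hofbauer's conjecture \cite{hof} that an interior equilibrium is stable under continuous-time FP only if the game is equivalent to a zero-sum game. A disproof for general games has been announced \cite{impan}; Theorem~\ref{thm:main} proves the statement for our two classes. Krishna and Sj\"ostr\"om \cite{ks} rule out robust cyclic convergence to equilibria with more than two actions in almost all games. This does not produce a divergent path, and security games form a null set. Hofbauer and Hopkins \cite{hh} show that only games equivalent to zero-sum games are stable under \emph{all} smoothings of the best response (see also \cite{soma}). That instability is local, and does not exclude that play approaches equilibrium as the smoothing vanishes. We borrow projective return maps from \cite{shapley,gh}, and the use of scaling and of orbits along which both players are indifferent from \cite{ssh,vss}, where a family of $3\times3$ games is studied.

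Section~\ref{sec:model} describes the games and the learning processes, and Section~\ref{sec:analysis} proves the two theorems. Section~\ref{sec:cond} treats conditional frequencies. Examples and open questions close the paper.

\section{Fictitious Play with Many Nodes} \label{sec:model}

\subsection{Static Games}
The Attacker chooses one of $n$ nodes and the Defender covers $m$ of them, $1\le m<n$. Mixed strategies are described by attack probabilities $x$ in the simplex $X\subset\Re^n$ and coverage probabilities $y$ in $Y=\{y\in[0,1]^n:\sum_i y_i=m\}$. Pure actions are the vertices of these sets. The payoffs are
\begin{equation}
U_1=\sum_i x_i(u_i-\alpha_i y_i),\quad U_2=\sum_i x_i(\beta_i y_i-c_i).
\end{equation}
Here $u_i$ is the reward and $c_i$ the damage of a successful attack, and $\alpha_i,\beta_i>0$ are the stakes.

Write $t^{\pm}=\max(\pm t,0)$. Let $\bar u$ be the unique level at which the numbers $\bar y_i=(u_i-\bar u)^+/\alpha_i$ add up to $m$. We assume the following nondegeneracy condition throughout.
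\begin{assumption} \label{as:nd}
For every node, $u_i\ne\bar u$ and $\bar y_i<1$.
\end{assumption}
For $n=2$ this is the assumption made in \cite{nab}. Node $i$ is \emph{active} if $u_i>\bar u$. The set $S$ of active nodes has $s>m$ elements. For $i\in S$ let
\begin{equation}
w_i=\frac{1/\alpha_i}{\sum_{l\in S}1/\alpha_l},\qquad
\bar x_i=\frac{1/\beta_i}{\sum_{l\in S}1/\beta_l},
\end{equation}
and put $\bar x_i=0$ off $S$. After a positive affine change of each payoff, we may suppose that
\begin{equation} \label{norm}
\bar u=0,\quad \alpha_i=\frac1{w_i},\quad \beta_i=\frac1{\bar x_i},\quad u_i=\frac{\bar y_i}{w_i}\quad(i\in S).
\end{equation}
The stakes are \emph{proportional} if $\beta_i/\alpha_i$ is constant on $S$, that is, if $w=\bar x$ on $S$. Then $U_1+U_2$ does not depend on $y$ when $x$ is supported on $S$, so the game on $S$ has the best responses of a zero-sum game.

Our two classes are defined by the following conditions.
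\begin{itemize}
\item[(A)] $2w_i\le\bar y_i\le1-2w_i$ for all $i\in S$.
\item[(B)] $m=1$, and $u_i$ is the same for all $i\in S$.
\end{itemize}
With $m\pm2$ resources, the coverage that makes the active nodes equally attractive would be $\bar y_i\pm2w_i$. Condition (A) says that it is feasible. If the $\alpha_i$ are of comparable size, this only requires $\bar y_i$ to keep a distance of order $1/s$ from $0$ and $1$. Condition (B) describes entry points to one asset, with arbitrary stakes. Neither condition restricts the Defender's payoffs.

\subsection{Time-Varying and Time-Invariant Frequency Updates}
Let $r(k)\in X\times Y$ be the pair of estimated frequencies, with $r(1)$ arbitrary. It evolves by
\begin{equation} \label{upd}
r(k+1)=(1-\eta_k)r(k)+\eta_k v(k).
\end{equation}
Following \cite{nab}, we call the choice $\eta_k=1/(k+1)$ the time-varying frequency update (TVFU), and $\eta_k=\eta\in(0,1)$ the time-invariant one (TIFU). The process has \emph{errors} $\epsilon_k$ if each component of $v(k)\in X\times Y$ earns within $\epsilon_k$ of the best payoff against $r(k)$, as in \cite{lc}. Classical FP has pure actions and no errors.

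In stochastic FP, player $P$ draws a pure action with probability proportional to $\exp(U_P/\tau_P)$. The \emph{mean dynamic} replaces the draw by its expectation. Its errors are $O(\max(\tau_1,\tau_2))$.

In continuous time both updates become
\begin{equation} \label{cfp}
\dot x=\xi-x,\quad \dot y=\zeta-y,\quad \xi\in B_1(y),\ \zeta\in B_2(x),
\end{equation}
where $B_1,B_2$ are the sets of best responses. A solution is an absolutely continuous path in $X\times Y$ satisfying (\ref{cfp}) almost everywhere. A \emph{cycle} is a nonconstant periodic solution.

\section{Analysis} \label{sec:analysis}

\subsection{Nash Equilibrium of the Static Game}
The first proposition is essentially contained in \cite{korzhyk}. We include a proof because we shall need the functions
\begin{align*}
L_1(y)&=\max_i\,(u_i-\alpha_iy_i),\\
L_2(x)&=\max_{y\in Y}\sum_i\beta_ix_i(y_i-\bar y_i).
\end{align*}
\begin{proposition} \label{p:ne}
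Both functions are nonnegative, and $L_1$ vanishes only at $\bar y$. Among the $x$ supported on $S$, $L_2$ vanishes only at $\bar x$. The unique Nash equilibrium is $\bar r=(\bar x,\bar y)$.
\end{proposition}
\begin{proof}
If $L_1(y)\le0$, then $y_i\ge\bar y_i$ on $S$, so $y=\bar y$ and $L_1(y)=0$. Clearly $L_2\ge0$. Since $0<\bar y_i<1$ on $S$, equality forces $\beta_ix_i$ to be constant on $S$. By (\ref{norm}), $\bar r$ is an equilibrium. In any equilibrium, each attacked node is active and satisfies $\alpha_i(\bar y_i-y_i)=L_1(y)$. Hence $L_2(x)=-L_1(y)\sum_ix_i\beta_i/\alpha_i$, and both functions vanish.
\end{proof}

\subsection{Scores and Estimated Frequencies}
A \emph{score path} is an absolutely continuous function $(a,d)$ with values in $\Re^S\times\Re^S$, such that $\sum w_ia_i=\sum\bar x_id_i=0$ and
\begin{equation} \label{score}
w_i\dot a_i=\bar y_i-\zeta_i,\qquad \bar x_i\dot d_i=\xi_i-\bar x_i .
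\end{equation}
Here $\xi$ maximizes $\xi^Ta$ and $\zeta$ maximizes $\zeta^Td$ among the strategies supported on $S$. If a solution of (\ref{cfp}) is supported on $S$, then
\begin{equation} \label{change}
a_i(t)=t\,\frac{\bar y_i-y_i(\log t)}{w_i},\quad
d_i(t)=t\,\frac{x_i(\log t)-\bar x_i}{\bar x_i}
\end{equation}
is a score path. We call a score path on a compact interval \emph{expanding} if it leads from a point $z\neq0$ to $\rho z$ with $\rho>1$.

\begin{proposition} \label{p:spiral}
If there is an expanding score path, then (\ref{cfp}) has a cycle, and a solution that starts at $\bar r$ and tends to this cycle.
\end{proposition}
\begin{proof}
Let the path have duration $T$, and shift it to $[t_0,\rho t_0]$, where $t_0=T/(\rho-1)$. Best responses are unchanged when scores are multiplied by $\rho$. Thus $z(\rho t)=\rho z(t)$ extends it to a score path on $(0,\infty)$ with $z(0+)=0$. Define $r=(x,y)$ by (\ref{change}), with zero entries off $S$. By (\ref{score}),
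\[
r(\log t)=\frac1t\int_0^t(\xi,\zeta)\,dt'\in X\times Y .
\]
The strategies $\xi,\zeta$ are also best responses in the full game: an inactive node pays the Attacker less than $0\le L_1$, and covering it gains nothing. So $r$ is a solution with period $\log\rho$. It is not constant, since a constant solution is an equilibrium and $z\ne0$. The same strategies generate the solution whose value at time $\log(1+t)$ is $(\bar r+t\,r(\log t))/(1+t)$.
\end{proof}

The next proposition connects (\ref{upd}) and (\ref{cfp}) in both directions. Its first part is the standard approximation argument of \cite{bhs}. We place $r(k)$ at time $\sum_{k'<k}\eta_{k'}$ and interpolate linearly.

\begin{proposition} \label{p:disc}
(i) For all $T,\delta>0$ there is $\epsilon>0$ with the following property. Let $r(k)\in X\times Y$ satisfy (\ref{upd}) with $\eta_k,\epsilon_k\le\epsilon$, possibly with an added term $\eta_k\nu(k)$ whose sums over intervals of indices have norm at most $\epsilon$. Then on each time window of length $T$ the process is within $\delta$ of a solution of (\ref{cfp}).

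(ii) Let $r^c$ be a solution on $[0,\infty)$. Consider TVFU, or TIFU with $\eta\le1/2$, and put $W_k=\prod_{k'<k}(1-\eta_{k'})^{-1}$. There is a process with pure actions and errors $C\eta_k$ such that $|r(k)-r^c(\log W_k)|\le C\eta_k$ for all $k$. The constant $C$ depends only on the game.
\end{proposition}
\begin{proof}
(i) Take counterexamples with $\epsilon\to0$. They are within $o(1)$ of uniformly Lipschitz paths. Along a subsequence the paths converge uniformly to some $r$, and the step functions $v(k)$ converge weakly to some $v$ with values in $X\times Y$. Then $\dot r=v-r$. Each player's shortfall from the best payoff is nonnegative, affine in $v$, and continuous in $r$. Its integral therefore passes to the limit and is zero. So $r$ solves (\ref{cfp}), a contradiction.

(ii) With $\Delta_k=W_{k+1}-W_k$, the update reads
\[
W_{k+1}r(k+1)=W_kr(k)+\Delta_kv(k).
\]
Let $R(t)=t\,r^c(\log t)$. Let $F_k$ consist of the pure action pairs that are best responses to $r^c(\log t)$ for some $t\in[W_k,W_{k+1}]$. Then $R(W_{k+1})-R(W_k)=\Delta_k\bar v_k$ with $\bar v_k$ in the convex hull of $F_k$.

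We use a theorem of B\'ar\'any and Grinberg \cite{bg}: given a sequence of subsets of the unit ball of $\Re^D$, each with $0$ in its convex hull, one can select a vector from each so that all partial sums have norm at most $2D$. Apply it to the sets $\Delta_k(F_k-\bar v_k)$, separately on each block $\{k:2^b\le\Delta_k<2^{b+1}\}$. As $\Delta_k$ is nondecreasing, the bounds add up geometrically. Starting from $r(1)=r^c(0)$, we obtain $v(k)\in F_k$ with $|W_kr(k)-R(W_k)|=O(\Delta_k)$. Both claims follow, because $\Delta_k/W_k\le2\eta_k$ and $r^c$ is Lipschitz.
\end{proof}

\subsection{Two Active Nodes or Proportional Stakes}
Convergence rests on the zero-sum Lyapunov function of \cite{hof,harris}, once the inactive nodes have been removed.

\begin{proposition} \label{p:conv}
If $s=2$ or the stakes are proportional, then $\bar r$ is Lyapunov stable, and all solutions of (\ref{cfp}) converge to it uniformly.
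\end{proposition}
\begin{proof}
We first show that a solution defined for all real times equals $\bar r$. For such a solution, $r(t)=\int_{-\infty}^te^{t'-t}(\xi,\zeta)\,dt'$. Since $L_1\ge0$, the Attacker never chooses an inactive node or a node with $y_i=1$. The support of $x(t)$ thus lies in $S$. It is nondecreasing in $t$, and so equals a fixed set $S_0$ at all early times. If $|S_0|\le m$, then $S_0$ is fully covered at those times. This gives $y_i=1$, hence $x_i=0$, on $S_0$, which is absurd. So $|S_0|>m$, and no inactive node is ever covered.

Now (\ref{change}) is a score path that tends to $0$ as $t\to0$. Let
\[
V_1=\max_\xi(\xi-\bar x)^Ta,\qquad V_2=\max_\zeta(\zeta-\bar y)^Td .
\]
These are positive unless $a=0$ or $d=0$, respectively. With $\pi_i=(\xi_i-\bar x_i)(\zeta_i-\bar y_i)$, the envelope rule gives, almost everywhere,
\[
\dot V_1=-\sum_{i\in S}\pi_i/w_i,\qquad \dot V_2=\sum_{i\in S}\pi_i/\bar x_i .
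\]
If $w=\bar x$, then $V_1+V_2$ is constant. If $S=\{1,2\}$, then $\pi_1=\pi_2$, and $w_1w_2V_1+\bar x_1\bar x_2V_2$ is constant. In both cases the constant is $0$, so $r\equiv\bar r$.

Locally uniform limits of solutions are solutions, by the argument for Proposition~\ref{p:disc}(i). If uniform convergence failed, a limit of time shifts would be a solution on the whole line other than $\bar r$. Given uniform convergence, a failure of stability would yield in the limit a solution leaving $\bar r$. Extending it backward by $\bar r$ gives the same contradiction.
\end{proof}

\subsection{Cycles with One Resource}
For $i\in S$ define the odds ratio
\[
g_i=\frac{\bar x_i(1-w_i)}{w_i(1-\bar x_i)} .
\]
\begin{proposition} \label{p:one}
Let $m=1$, and let $i\ne j$ be active nodes such that $u_l\ge\max(u_i,u_j)$ for all other active $l$. If $g_ig_j>1$, there is an expanding score path. Under (B), such a pair exists whenever $s\ge3$ and the stakes are not proportional.
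\end{proposition}
\begin{proof}
Let $z_i$ be the point with $d=0$, $a_l=1$ for $l\ne i$, and $a_i=-(1-w_i)/w_i$. Starting there, let both players ignore node $i$ and use
\[
\xi_l=\frac{\bar x_l}{1-\bar x_i},\qquad
\zeta_l=\bar y_l+\frac{w_l\bar y_i}{1-w_i}\qquad(l\ne i).
\]
The nodes $l\neq i$ stay tied at the top of both score vectors until time $T_1=(1-w_i)/\bar y_i$. At that time $a=0$, and $d_l=T_2:=T_1\bar x_i/(1-\bar x_i)$ for $l\neq i$.

Next let the Attacker choose $i$ for a time $T_2$. This brings $d$ linearly back to $0$, so any coverage with $\zeta_i=0$ is a best response meanwhile. Take
\[
\zeta_l=w_l(u_l-u_i)\ \ (l\ne j),\qquad \zeta_j=\bar y_j+(1-w_j)u_i .
\]
These numbers are nonnegative and add up to $1$. They give $\dot a_l=u_i>0$ for all $l\ne j$, so $i$ remains a best response. We arrive at $u_iT_2z_j=g_iz_j$. Repeating both steps with $i$ and $j$ exchanged leads to $g_ig_jz_i$.

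Under (B) every pair satisfies the condition on rewards. Choose $i$ with $\bar x_i>w_i$, and let $\phi(t)=g_it/(1-t+g_it)$. Since $g_i>1$, $\phi$ is strictly concave, and $\phi(0)=0$. Moreover $\phi(1-\bar x_i)=1-w_i$, and $g_ig_j\le1$ is equivalent to $w_j\ge\phi(\bar x_j)$. If this held for all $j\ne i$, then, as $s\ge3$,
\[
1-w_i\ge\sum_{j\ne i}\phi(\bar x_j)>\phi(1-\bar x_i)=1-w_i ,
\]
a contradiction.
\end{proof}

\subsection{Cycles with Several Resources}
Here we keep all but two nodes tied. Relative to this pool, one of the two nodes oscillates slowly and the other quickly. The slow oscillation by itself would close up exactly. The fast one changes its amplitude by an amount whose sign we can select through their relative phase.

\begin{proposition} \label{p:many}
If (A) holds and the stakes are not proportional, there is an expanding score path.
\end{proposition}
\begin{proof}
\emph{Step 1: choice of two nodes.} Summing (A) gives $s\ge4$. The vector $w-\bar x$ has a positive and a negative entry. Pairing a third entry with one of these, we find $i\ne j$ whose entries are both nonnegative or both nonpositive, and not both zero. Let $G=S\setminus\{i,j\}$, $w_G=1-w_i-w_j$, and $\bar x_G=1-\bar x_i-\bar x_j$. Since $tt'/(1-t-t')$ is strictly increasing in both variables,
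\begin{equation}
\Gamma:=\frac{w_iw_j}{w_G}-\frac{\bar x_i\bar x_j}{\bar x_G}\ne0 .
\end{equation}

\emph{Step 2: reduction to four variables.} For $l\in G$ we always take $\xi_l$ proportional to $\bar x_l$, and
\[
\zeta_l=\bar y_l+w_l\,\frac{\bar y_i+\bar y_j-\zeta_i-\zeta_j}{w_G}.
\]
For any $\zeta_i,\zeta_j\in[0,1]$, (A) bounds the numerator in modulus by $(1-2w_i)+(1-2w_j)=2w_G$. Using (A) again, $\zeta\in Y$. The nodes of $G$ then keep common scores $a_G,d_G$, and
\begin{equation} \label{slow}
|\dot a_G|\le2 .
\end{equation}
The coverage is a best response if each of $i,j$ is covered when its $d$-score exceeds $d_G$, and uncovered when it is below $d_G$.

Put
\[
\omega=\frac{w_i}{1-w_j},\ \ \chi=\frac{\bar x_i}{1-\bar x_j},\ \
\lambda=\frac{w_j}{1-\omega},\ \ \kappa=\frac{\bar x_j}{1-\chi},
\]
so that $\Gamma=\lambda\omega-\kappa\chi$. Use the linear coordinates $P=w_ja_j$, $Q=\bar x_jd_j$, $p=w_ia_i+\omega P$, and $q=\bar x_id_i+\chi Q$. The differences
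\[
a_i-a_G,\quad d_i-d_G,\quad a_j-a_G,\quad d_j-d_G
\]
are positive multiples of $p$, $q$, $P+\lambda p$, and $Q+\kappa q$, respectively. Equations (\ref{score}) become
\begin{align*}
\dot P&=\bar y_j-\zeta_j, & \dot Q&=\xi_j-\bar x_j,\\
\dot p&=\gamma_{\zeta_j}-\zeta_i, & \dot q&=\xi_i-\chi(1-\xi_j),
\end{align*}
where $\gamma_b=\bar y_i+\omega(\bar y_j-b)$ for $b=0,1$. By (A), $|\gamma_b-\bar y_i|<w_i$, so $0<\gamma_b<1$. Also $\gamma_0-\gamma_1=\omega$.

\emph{Step 3: the fast oscillation.} Suppose that $\zeta_j=b$, that the Attacker chooses $i$ when $p>0$ and $G$ when $p<0$, and that $i$ is covered exactly when $q>0$. Then
\begin{equation} \label{fast}
\dot p=\gamma_b-\mathbf 1_{q>0},\qquad \dot q=\mathbf 1_{p>0}-\chi .
\end{equation}
This motion conserves $E_b=p^+-\chi p+q^+-\gamma_bq$. The orbit through $(-A,0)$, $A>0$, is the quadrilateral $E_b=\chi A$. On it, $p$ crosses an interval of length $A/(1-\chi)$ at speed $\gamma_b$ and returns at speed $1-\gamma_b$. The period is therefore $A\Pi_b$, where
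\[
\Pi_b=\frac1{(1-\chi)\gamma_b(1-\gamma_b)} .
\]
For positive integers $M,N$ define
\begin{align*}
\sigma&=\frac{(1-\bar y_j)\Pi_1N-\bar y_j\Pi_0M}{\omega\bar y_j\Pi_0M-\lambda\omega-1},\qquad A=1+\omega\sigma,\\
t_1&=N\Pi_1+\sigma,\qquad t_2=N\Pi_1+MA\Pi_0 .
\end{align*}
The definition of $\sigma$ is equivalent to
\begin{equation} \label{tune}
\bar y_jt_2-t_1=\lambda\omega\sigma .
\end{equation}
For large $M$, choose $N$ so that the numerator of $\sigma$ is nonzero, has the sign of $\Gamma$, and has modulus at most $(1-\bar y_j)\Pi_1$. Then $\Gamma\sigma>0$. As $M\to\infty$, we have $\sigma\to0$, $t_1\to\infty$, and $t_2-t_1\to\infty$.

\emph{Step 4: the interval $[0,t_2]$.} Start at
\[
(p,q)=(-1,0),\quad P=\lambda,\quad Q=Q_0:=\bar x_jt_1+\kappa\chi\sigma .
\]
Follow (\ref{fast}) with $b=1$ until $t_1$, and with $b=0$ afterwards. At time $t_1$ we have $p<0$ and $q=-\chi\sigma$, so $E_0=E_1-\omega q=\chi A$. Since $\dot q=-\chi$ on $\{p<0\}$ for either value of $b$, the new periodic motion passes through $(-A,0)$ at the times $t_1-\sigma$ modulo $A\Pi_0$. In particular $(p,q)=(-A,0)$ at $t_2$. By (\ref{tune}), $P(t_2)=\lambda+\bar y_jt_2-t_1=\lambda A$.

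We check that node $j$ is treated optimally. It is not attacked, so $d_j-d_G$ is nonincreasing. This difference vanishes at $t_1$ by the choice of $Q_0$. Hence the Defender's switch at $t_1$ is correct. Next, (A) gives $\dot a_j\le-2$ before $t_1$ and $\dot a_j\ge2$ after $t_1$. By (\ref{slow}), $a_j-a_G$ is first nonincreasing and then nondecreasing. It vanishes at $0$ and at $t_2$, so $a_j\le a_G$ throughout. Thus we have a score path.

\emph{Step 5: closing the path.} We add an attack on $j$ at each end, of durations
\[
T_-=\frac{Q_0}{1-\bar x_j},\qquad T_+=\frac{\bar x_jt_2-Q_0}{1-\bar x_j}.
\]
Both tend to infinity with $M$. During these attacks $q=0$, so $\zeta_i$ may be chosen freely. On $[-T_-,0]$ take $\zeta_j=1$ and $\zeta_i=\gamma_1+1/T_-$. On $[t_2,t_2+T_+]$ take $\zeta_j=0$ and $\zeta_i=\gamma_0-A/T_+$. These values lie in $[0,1]$ for large $M$. At both outer endpoints $p=q=Q=0$, and the values of $P$ there are
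\[
P_-=\lambda+(1-\bar y_j)T_-,\qquad P_+=\lambda A+\bar y_jT_+ .
\]
All four variables are affine in time on each added interval. Their endpoint values give $Q\ge0$ on the first and $Q\le0$ on the second, as well as $p\le0\le P+\lambda p$ on both. So both players are using best responses. Finally, by (\ref{tune}),
\begin{align*}
(1-\bar x_j)(P_+-P_-)&=(1-\bar x_j)\lambda\omega\sigma+\bar x_j\bar y_jt_2-Q_0\\
&=(\lambda\omega-\kappa\chi)\sigma=\Gamma\sigma>0 .
\end{align*}
The path is expanding, with $\rho=P_+/P_-$.
\end{proof}

\subsection{Convergence Properties of Fictitious Play}

\begin{theorem} \label{thm:main}
Consider a security game satisfying Assumption~\ref{as:nd} and either (A) or (B). The following are equivalent.
\begin{enumerate}
\item There are only two active nodes, or the stakes are proportional.
\item Every solution of (\ref{cfp}) converges to $\bar r$.
\item The equilibrium $\bar r$ is Lyapunov stable for (\ref{cfp}).
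\item Every TVFU process with $\epsilon_k\to0$ converges to $\bar r$.
\item For each $\delta>0$ there is $\epsilon>0$ such that every TIFU process with $\eta,\epsilon_k\le\epsilon$ has $\limsup_k|r(k)-\bar r|\le\delta$.
\end{enumerate}
If they fail, then (\ref{cfp}) has a cycle. Under either update, some process with pure actions and errors $O(\eta_k)$ then follows this cycle forever, to within $O(\eta_k)$.
\end{theorem}
\begin{proof}
Assume 1). Proposition~\ref{p:conv} gives 2) and 3), and a time $T$ at which every solution is within $\delta/2$ of $\bar r$. Applying Proposition~\ref{p:disc}(i) with accuracy $\delta/2$ to all late windows of length $T$ gives 4) and 5).

If 1) fails, Proposition~\ref{p:one} or~\ref{p:many} provides an expanding score path. By Proposition~\ref{p:spiral} there is a cycle, and 2) and 3) fail. Proposition~\ref{p:disc}(ii), applied to the cycle, gives the last assertion. Since $\log W_k\to\infty$ in steps of size $O(\eta_k)$, it also refutes 4) and 5).
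\end{proof}

\begin{remark} \label{r:rep}
Take any game satisfying Assumption~\ref{as:nd}, replace each node by $N$ copies, and give the Defender $Nm$ resources. This leaves $\bar y_i$ unchanged and divides $w_i$ by $N$, so (A) holds for large $N$. Hence all sufficiently large replicas have cycles, unless the stakes are proportional.
\end{remark}

The cycles just constructed run along ties, and we do not claim that they attract nearby play. The next result gives cycles that do. The alternation of intercepted and missed attacks in its proof also underlies the analysis of diagonal zero-sum games in \cite{alw}.

\begin{theorem} \label{thm:stable}
Let $n=3$, $m=1$, $u_1=u_2=u_3$, $\beta=(1,1,1)$, and $\alpha=(1,1,\theta)$ with $1<\theta\le2$. Then (\ref{cfp}) has an asymptotically stable cycle $\mathcal C$. Moreover, there are $\delta,\epsilon>0$ and a neighborhood $\mathcal N$ of $\mathcal C$ such that the following hold in every game with payoffs within $\epsilon$ of these, for all $0<\tau_1,\tau_2\le\epsilon$.
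\begin{enumerate}
\item For $\eta\le\epsilon$, the mean dynamic of stochastic FP with TIFU, started in $\mathcal N$, stays at distance at least $\delta$ from all its fixed points and all Nash equilibria.
\item With positive probability, stochastic FP with TVFU does the same from some time on.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the payoffs as stated, and the counts $\mathsf X=t\,x(\log t)$ and $\mathsf Y=t\,y(\log t)$. The Attacker minimizes $\alpha_i\mathsf Y_i$, the Defender maximizes $\mathsf X_i$, and the chosen counts grow at unit speed. On the section $\mathsf X_1=\mathsf X_3$ let $z=(f,g,h)^T$, where
\[
f=\mathsf Y_2-\mathsf Y_1,\quad g=\theta\mathsf Y_3-\mathsf Y_2,\quad h=\mathsf X_1-\mathsf X_2 .
\]
These are linear coordinates for the scores on the section. Put $e=f-g+h$ and
\[
K=\begin{pmatrix}0&2&-1\\ 1&\theta-3&2\\ 1/\theta&-1/\theta&1/\theta\end{pmatrix}.
\]
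Suppose that $z$ and $Kz$ are positive, so that $0<e<f+g$. The successive pairs (attacked node, covered node) and their durations are then
\[
\begin{array}{lll}
(1,1):\ f, & (2,1):\ f+h, & (2,2):\ g,\\
(3,2):\ f+g, & (3,3):\ e/\theta, & (1,3):\ g+e/\theta .
\end{array}
\]
Indeed, $e>0$ sends the Attacker to node 3 after the third phase, and $e<f+g$ sends her to node 1 after the fifth. The path returns to the section at $Kz$. At each switch the other player has a strict best response, which breaks the tie transversally. So the solution is unique and depends continuously on its starting point.

The characteristic equation of $K$ is
\begin{equation} \label{char}
(\rho+1)^2(\rho-1)=\frac{(\theta-1)^2}{\theta}\,\rho^2 .
\end{equation}
Every real root lies in $(1,3/2)$, and the product of the roots is $1$. Hence there is one real root $\rho$ and a complex pair of modulus $\rho^{-1/2}$. An eigenvector for $\rho$ is
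\[
\big(1+\theta-\rho,\ \ 2\rho-1,\ \ \rho^2+(3-\theta)\rho-2\big)^T,
\]
which is positive. Proposition~\ref{p:spiral} gives a cycle $\mathcal C$. It avoids $\bar r$, since some player always has a strict best response on it.

Let $\ell(z)$ be the sum of the six durations. In terms of frequencies, the return map is $z\mapsto Kz/(1+\ell(z))$. Its fixed point on $\mathcal C$ is the eigenvector $z^*$ with $\ell(z^*)=\rho-1$. The derivative there is $(K-z^*\ell)/\rho$. It has eigenvalue $1/\rho$ along $z^*$ and two eigenvalues of modulus $\rho^{-3/2}$ on the quotient. Thus $\mathcal C$ is asymptotically stable.

Choose $\delta$ and $T$ such that solutions starting within $3\delta$ of $\mathcal C$ stay at least $3\delta$ from $\bar r$, and are within $\delta$ of $\mathcal C$ at time $T$. Let $\mathcal N$ be the closed $2\delta$-neighborhood of $\mathcal C$. The smoothed responses of the perturbed game have errors $O(\epsilon)$ in the original game. By Proposition~\ref{p:disc}(i), for small $\epsilon$ the mean dynamic ends a window in $\mathcal N$ if it begins there, and meanwhile stays $2\delta$ from $\bar r$. Its fixed points and the Nash equilibria are $O(\epsilon)$-equilibria of the original game, so they lie within $\delta$ of $\bar r$ for small $\epsilon$. Induction over windows proves 1).

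For 2) we argue as in \cite{bh}. The sampling errors $\nu(k)$ are bounded martingale differences, and $\sum\eta_k^2<\infty$. By Doob's inequality, for large $k_0$ they satisfy the hypothesis of Proposition~\ref{p:disc}(i) after $k_0$ with conditional probability at least $1/2$. Every finite sequence of actions has positive probability, and some such sequence has $r(k_0)\in\mathcal N$. The same induction now applies.
\end{proof}

\section{Conditional Frequency Update} \label{sec:cond}
The equilibrium can still be learned without knowledge of the opponent's payoffs. It suffices that the Attacker keep one estimate for each of her own actions, as in \cite{fl,hm}.

After any finite history, let $(x,y)$ be the empirical frequencies. Let $y^i$ be the average coverage over the rounds in which node $i$ was attacked; nodes with $x_i=0$ are omitted from the sums below. The Attacker's conditional regret and the Defender's ordinary regret are
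\begin{align*}
R_1&=\sum_ix_i\big[L_1(y^i)-(u_i-\alpha_iy^i_i)\big],\\
R_2&=\max_{y'\in Y}\sum_i\beta_ix_i(y'_i-y^i_i).
\end{align*}
\begin{proposition} \label{p:cond}
In every game satisfying Assumption~\ref{as:nd}, $|(x,y)-\bar r|\le C(R_1+R_2^+)$, where $C$ depends only on the game.
\end{proposition}
\begin{proof}
Let $\mu_i=\beta_i/\alpha_i$. Since $\alpha_i\bar y_i=u_i+u_i^-$,
\begin{align*}
L_2(x)&+\sum_i\mu_ix_i\big(L_1(y^i)+u_i^-\big)\\
&=R_2+\sum_i\mu_ix_i\big[L_1(y^i)-(u_i-\alpha_iy_i^i)\big].
\end{align*}
Each bracket is nonnegative, so the right side is at most $R_2+\mu_{\max}R_1$. By convexity of $L_1$, the left side is at least
\[
L_2(x)+\mu_{\min}\Big(L_1(y)+\sum_ix_iu_i^-\Big).
\]
By Proposition~\ref{p:ne}, this nonnegative piecewise linear function on $X\times Y$ vanishes only at $\bar r$. It therefore dominates a positive multiple of the distance to $\bar r$.
\end{proof}

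The procedure of \cite[Theorem A]{hm} gives $R_1\to0$ almost surely against any opponent. Stochastic FP with TVFU and $\tau_2=k^{-1/2}$ is the exponential weights rule, which gives $R_2^+\to0$ almost surely \cite[Ch.~4]{cbl}. With these two rules the empirical frequencies converge to $\bar r$ almost surely, whatever the stakes.

\section{Numerical Examples}
Both examples are evaluated from the formulas above.

\subsection{Replicating a Two-Node Game}
The matrices simulated in \cite{nab} correspond to $u=(5,3)$, $\alpha=(4,1)$, and $\beta=(1,4)$. Hence $\bar y=(3/5,2/5)$, $w=(1/5,4/5)$, and $\bar x=(4/5,1/5)$. FP converges by Proposition~\ref{p:conv}. With four copies of each node and four resources, the weights $w_i$ become $1/20$ and $1/5$, and (A) holds. This eight-node network has a cycle.

\subsection{A Stable Cycle on Three Nodes}
Take $\theta=2$ in Theorem~\ref{thm:stable}. The equilibrium is $\bar x=(1/3,1/3,1/3)$, $\bar y=(0.4,0.4,0.2)$. Equation (\ref{char}) gives $\rho\approx1.142$, so under TVFU each turn of the cycle lasts about $14\%$ longer than the one before. The cycle passes through
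\[
x\approx(0.335,0.329,0.335),\quad y\approx(0.382,0.406,0.212).
\]
Averaging over a period of (\ref{cfp}) does not recover the equilibrium: node 2 receives a share of about $0.336$ of the attacks.

\section{Conclusions}
In the classes (A) and (B), the convergence of fictitious play on two nodes extends to more active nodes only when the game on these nodes is equivalent to a zero-sum game. Conditional frequencies restore convergence in every game satisfying Assumption~\ref{as:nd}. Two questions remain. We have not proved that proportional stakes are necessary outside (A) and (B); for one resource and unequal rewards, Proposition~\ref{p:one} gives only a sufficient condition for a cycle. Also, the cycles of Theorem~\ref{thm:main} may be small, and we have established failure of the stochastic process only on the open set of Theorem~\ref{thm:stable}. It would be useful to know how large the oscillations are in a typical network.

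\end{document}
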